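# Clique Relaxations and Vertex Replication: A Short NP-Completeness Proof for the k-plex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the theorem of Balasundaram, Butenko and Hicks that the decision version of the *maximum k-plex problem* is NP-complete for every fixed positive integer $k$. Each vertex of a CLIQUE instance is replaced by $k$ pairwise nonadjacent copies. A clique of size $c$ then becomes a $k$-plex of size $kc$, and a greedy rule turns any $k$-plex of that size back into a clique of size $c$. The only result assumed is the NP-completeness of CLIQUE. A variant starting directly from satisfiability is also presented.

**Keywords.** maximum $k$-plex problem; maximum clique problem; clique relaxations; NP-completeness

## 1 Introduction

### 1.1 Cohesive Subgroups and Clique Relaxations

Closely connected groups in social and biological networks are often modeled by cliques [Luce and Perry, 1949]. Since a single unrecorded edge disqualifies a group under this model, Seidman and Foster [1978] proposed the *k-plex*, in which each member may be nonadjacent to as many as $k-1$ others. It is natural to ask whether this tolerance makes large groups easier to find. Balasundaram et al. [2011, Theorem 2] showed that the problem remains NP-complete for every fixed $k$. Their theorem is the subject of this note.

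### 1.2 Earlier Hardness Proofs

NP-hardness follows from the general theory of hereditary graph properties [Lewis and Yannakakis, 1980], which leaves the work to a much more difficult theorem. Balasundaram et al. [2011] therefore supplied a direct reduction from CLIQUE. They join $k-1$ auxiliary complete graphs to an $n$-vertex input graph and ask for a $k$-plex of size $c+(k-1)n$. A clique is recovered by counting the auxiliary vertices that the $k$-plex omits.

The closest precedent for our construction is due to Mishra and Rajakrishnan [2017, Lemma 3.2], who double every vertex to prove hardness of finding large induced subgraphs with small components. After complementation, their first doubling step is exactly our reduction for $k=2$. Their analysis proceeds component by component, and for $k\ge 3$ their problem differs from the complementary $k$-plex problem. Our other ingredient is the standard greedy bound that a $k$-plex of size $s$ contains a clique of size at least $s/k$, which Conte et al. [2017] use for pruning.

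The complementary problem was shown to be NP-complete, under the names *k-independence* and *k-dependent set*, by Jacobson and Peters [1989] and Dessmark et al. [1993]. Komusiewicz et al. [2009] established W[1]-hardness for $k$-plexes with the solution size as parameter. We have not examined the proofs in these three papers, so our comparison does not cover them, and we cannot exclude that the reduction below has been noticed before.

## 2 Background

All graphs are finite, simple and undirected. For a vertex $x$, let $N(x)$ denote its set of neighbors, and write $[k]=\{1,\dots,k\}$. We say that $x$ *misses* $y$ if $y\notin N(x)$. In particular, every vertex misses itself.

**Definition 1** *A vertex set $S$ is a $k$-plex if every $x\in S$ misses at most $k$ vertices of $S$.*

This restates the usual condition $|N(x)\cap S|\ge |S|-k$. The largest sizes of a $k$-plex and of a clique in $G$ are denoted by $\omega_k(G)$ and $\omega(G)$, respectively.

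For a fixed positive integer $k$, the problem $k$-PLEX takes a graph and a positive integer $c$, and asks whether the graph has a $k$-plex of size $c$. CLIQUE is the case $k=1$, and it is NP-complete [Karp, 1972].

**Our contributions.** In Sec. 3 we combine vertex replication with the greedy bound to prove the theorem for all $k$ at once. Neither device is new, and the contribution is the resulting short proof. We then compare it with the original argument and give a variant that does not assume the hardness of CLIQUE.

## 3 Computational Complexity

**Theorem 1 (Balasundaram et al., 2011)** *For every fixed positive integer $k$, the problem $k$-PLEX is NP-complete.*

PROOF. A proposed $k$-plex is checked by counting neighbors, so the problem is in NP. Given an instance $\langle G=(V,E),c\rangle$ of CLIQUE, construct in polynomial time the graph $H$ on $V\times[k]$ in which

$$(u,i)\text{ is adjacent to }(v,j)\iff uv\in E.$$

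We show that $G$ has a clique of size $c$ if and only if $H$ has a $k$-plex of size $kc$.

If $C$ is a clique of size $c$ in $G$, then $C\times[k]$ is a $k$-plex of size $kc$, since each member $(v,i)$ misses only the $k$ members $(v,1),\dots,(v,k)$.

Conversely, take a $k$-plex of size $kc$ in $H$. Repeatedly pick one of its remaining vertices and discard all the vertices it misses, itself included. Each round discards at most $k$ vertices, so we can make $c$ picks. Each pick is adjacent to all earlier ones, having survived their rounds. Hence their first coordinates are pairwise adjacent in $G$, and in particular distinct. They form a clique of size $c$. □

### 3.1 Comparison with the Original Reduction

In the construction of Balasundaram et al. [2011], a $k$-plex may trade auxiliary vertices for original ones, and the proof must account for every such trade. It counts the omitted auxiliary vertices, both in total and for each original vertex. It then derives a degree inequality from these counts and applies a pigeonhole argument to locate a clique.

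These steps disappear here because $H$ has one kind of vertex and one adjacency rule. Any $c$ pairwise adjacent vertices of $H$ yield a clique of size $c$ in $G$, so we never need to know how the $k$-plex is distributed among the copies. The same argument also determines the optimum.

**Corollary 1** *For every graph $G$ and positive integer $k$, the graph $H$ above satisfies $\omega_k(H)=k\,\omega(G)$.*

PROOF. A maximum clique $C$ of $G$ gives the $k$-plex $C\times[k]$, so $\omega_k(H)\ge k\,\omega(G)$. Applied to a maximum $k$-plex of $H$ until no vertex remains, the greedy rule makes at least $\omega_k(H)/k$ picks. Thus $\omega(G)\ge\omega_k(H)/k$. □

### 3.2 Starting from Satisfiability

Like the original, the proof of Theorem 1 takes the case $k=1$ as known. A proof of similar length needs only the NP-completeness of satisfiability for formulas in conjunctive normal form [Cook, 1971]. It pads the reduction of Karp [1972]. For $k=2$, the complementary construction appears in Bock et al. [2022, Sec. 2.2].

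**Theorem 2** *Fix a positive integer $k$. From a formula in conjunctive normal form with $m\ge1$ clauses, one can construct in polynomial time a graph that has a $k$-plex of size $km$ if and only if the formula is satisfiable.*

PROOF. See Appendix A.

## 4 Conclusion & Future Work

Replacing every vertex by $k$ nonadjacent copies produces a graph whose $k$-plex number is $k$ times the original clique number. This gives the NP-completeness of $k$-PLEX on arbitrary graphs, for every fixed $k$, in a few lines. The construction does not preserve restrictions such as planarity, so hardness on such graph classes calls for separate arguments. It would be of interest to find equally short ones.

## Appendix

### A Proofs

**Theorem 2** *Fix a positive integer $k$. From a formula in conjunctive normal form with $m\ge1$ clauses, one can construct in polynomial time a graph that has a $k$-plex of size $km$ if and only if the formula is satisfiable.*

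PROOF. For each clause, create a *group* consisting of one vertex for each of its literals and $k-1$ blank vertices. Join two vertices unless they lie in the same group or carry complementary literals. This takes polynomial time.

Given a satisfying assignment, select from each group the blanks and one true literal. Each selected vertex misses only the $k$ selected vertices of its own group, so we obtain a $k$-plex of size $km$.

Conversely, let $S$ be a $k$-plex of size $km$. Vertices in the same group miss one another, so each of the $m$ groups contains at most $k$ members of $S$, and hence exactly $k$. Every member of $S$ thus misses $k$ members in its own group and can miss none elsewhere. As a group has only $k-1$ blanks, we can choose a literal vertex of $S$ from each group. The chosen vertices are pairwise adjacent, so no two of their literals are complementary. Making all these literals true satisfies the formula. □
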